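# How Much Text Is Needed for Clustering with Adaptive Context Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how many observations are needed to group texts by source when the sources differ through an unknown context tree. Let the tree have $k$ nodes and depth at most $D$, let the sources be at divergence $\varepsilon$, let each source produce at least $q$ texts, and set $\sigma=\max(1,k/q)$. The number of independent windows needed per text is $\min\{\sigma/\varepsilon,\ \sigma^{4/5}/\varepsilon^{6/5},\ (\sigma D)^{2/3}/\varepsilon^{4/3}\}$, whatever the number of sources. For texts emitted by tree sources on at least three letters, with polylogarithmic depth and mixing time, the number of letters needed is $\min\{\sigma/\varepsilon,\ \sigma^{2/3}/\varepsilon^{4/3}\}$. Comparing texts is therefore as hard as modeling them when $\sigma\varepsilon\le1$, and polynomially easier beyond this point. Not knowing the tree, which costs a constant factor in estimation, can cost a polynomial factor in comparison.**

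***Index Terms*—Context trees, minimax rates, text clustering, two-sample testing, variable-length Markov chains.**

## I. Introduction

SUPPOSE that several texts are given, and that we want to know which of them come from the same source. Vert [1] proposed to fit an adaptive context tree to each text, in the spirit of context-tree weighting [2], and to compare the resulting likelihoods. He proved that $N$ windows sampled from a text suffice to come within $O(k/N)$ of the best tree with $k$ nodes, without knowing that tree. The clustering step was supported by experiments only.

His bound suggests that about $k/\varepsilon$ windows are needed to separate sources at divergence $\varepsilon$. It does not say whether this is necessary, whether the depth of the contexts matters, or how much the texts can help each other.

We answer these three questions. If each source produces at least $q$ texts and $\sigma=\max(1,k/q)$, the minimax number of windows per text is, up to logarithmic factors (Theorem 1),

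$$\Phi=\min\{\Phi_1,\Phi_2,\Phi_3\},\qquad \Phi_1=\frac{\sigma}{\varepsilon},\quad \Phi_2=\frac{\sigma^{4/5}}{\varepsilon^{6/5}},\quad \Phi_3=\frac{(\sigma D)^{2/3}}{\varepsilon^{4/3}}. \tag{1}$$

The minimum is $\Phi_1$ for $\sigma\varepsilon\le1$, $\Phi_2$ for $1\le\sigma\varepsilon\le D^5$, and $\Phi_3$ for $\sigma\varepsilon\ge D^5$. In the first regime, nothing does better than searching for the tree. In the other two, texts can be clustered long before their sources can be modeled. The upper bound does not require the sources to belong to any tree model, while the lower bound holds even if they do. We also find the minimax length when each text is a single trajectory of a tree source (Theorem 3).

Tests based on estimated context trees were proposed by Busch *et al.* [3]. Lee *et al.* [4] studied the clustering of Markov trajectories on a given state space. The closest results, however, come from distribution testing. Two laws on $k$ known cells can be compared with far fewer observations than are needed to learn them [5]. For the squared Hellinger distance, the rate is $\min\{k^{3/4}/\varepsilon,\ k^{2/3}/\varepsilon^{4/3}\}$ up to logarithms [6]. Comparison with (1) shows that, for two texts and $\varepsilon\le1/k$, not knowing the tree costs a factor $k^{1/4}$.

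Diakonikolas, Kane, and Nikishkin [7], [8] considered laws on an ordered set which differ in total variation on $k$ unknown intervals. They discovered the exponent $4/5$, and a term $k^{2/3}D^{4/3}$ on domains of size $2^D$. A tree with $k$ nodes defines $O(k)$ intervals, but a single interval may require about $D$ nodes. For two texts and constant $\varepsilon$, their results thus place our problem between $\min\{(kD)^{2/3},(k/D)^{4/5}\}$, which never exceeds $k^{8/11}$, and $\min\{k^{2/3}D^{4/3},k^{4/5}\}$. Closing this gap requires trees which hide the lengths of their contexts at a cost of $O(1)$ nodes per context. Their construction is the main step of our lower bound.

Classification with training sequences goes back to Ziv [9], and its finite-sample theory is developed in [10]. Kumar, Pote, and Scarlett [7] are not concerned with trees, but use this problem to cluster unstructured discrete laws into a bounded number of groups [11], [12]. We follow the same route from classification to clustering.

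The plan is the following. Section II sets up the problem. Section III builds two classifiers for labeled texts, and Section IV removes the labels. The lower bound is proved in Section V. Section VI gives a polynomial-time implementation, and Section VII treats texts emitted by tree sources.

## II. Definitions and Framework

The alphabet $\mathcal A$ has a fixed size $a\ge2$. The letters $c$ and $C$ denote positive constants which depend only on $a$ and may change from line to line.

### A. Tree Models and Distances

A *window* is a pair $(X,Y)\in\mathcal A^D\times\mathcal A$, made of $D$ letters and the letter which follows them. As in [1], a *tree* $\mathcal S$ is a nonempty set of strings of length at most $D$ which contains all the suffixes of its elements. We write $s_{\mathcal S}(x)$ for the longest suffix of $x$ in $\mathcal S$. The *tree model* $\mathcal S$ consists of the conditional laws $\theta(\cdot\,|\,x)$ which depend only on $s_{\mathcal S}(x)$.

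For a law $P$ on windows, let $P_{\mathcal S}$ be the law of $(s_{\mathcal S}(X),Y)$. With $H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$, we set

$$h_k(P,Q)=\max_{|\mathcal S|\le k}H^2(P_{\mathcal S},Q_{\mathcal S}).$$

If $P$ and $Q$ have conditional laws $\theta$ and $\theta'$, we also set

$$d(P,Q)=\mathbf E_P\log\frac{\theta(Y|X)}{\theta'(Y|X)}+\mathbf E_Q\log\frac{\theta'(Y|X)}{\theta(Y|X)},$$

$$d_H(P,Q)=\mathbf E_{(P+Q)/2}\,H^2\big(\theta(\cdot|X),\theta'(\cdot|X)\big).$$

The first quantity is the population version of the pseudodistance in [1, eq. (20)].

*Lemma 1:* If $\theta$ and $\theta'$ belong to tree models with at most $k$ nodes each, then $d_H\le4h_{2k}$. If $e^{-B}\theta\le\theta'\le e^B\theta$, then $2d_H\le d\le2(4+B)d_H$.

*Proof of Lemma 1:* Let $\mathcal S$ be the union of the two trees, and let $\pi,\pi'$ be the laws of $s_{\mathcal S}(X)$. Then

$$H(\pi\theta,\pi\theta')\le H(\pi\theta,\pi'\theta')+H(\pi',\pi)\le2H(P_{\mathcal S},Q_{\mathcal S}).$$

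The same holds with $\pi'$, which gives the first claim. For the second, each Kullback–Leibler divergence is at least $H^2$. The sum of the two divergences between $\theta(\cdot|x)$ and $\theta'(\cdot|x)$ is at most $(4+B)H^2$, because $(t^2-1)\log t^2\le(4+\log t^2)(t-1)^2$ for $t\ge1$. □

### B. Statistical Framework

There are $p\ge2$ texts. As in [1], text $i$ provides $N$ independent windows with law $P_i$, independently of the other texts. Texts with the same law form a *class*.

*Definition 1:* The family $(P_1,\dots,P_p)$ is *admissible* if every class contains at least $q$ texts and $h_k(P_i,P_j)\ge\varepsilon$ whenever $P_i\ne P_j$. We denote by $N^*$ the smallest $N$ for which some procedure returns the partition into classes with probability at least $0.9$, for every admissible family.

The procedure may use $k$, $q$, and $\varepsilon$. It knows neither the number of classes nor the trees, which may differ from one pair of classes to another. The case $(p,q)=(2,1)$ is the two-sample problem. Throughout, we assume that $\varepsilon\le1/32$ and that either $p>2q$ or $(p,q)=(2,1)$. We write $L=\log(kp/\varepsilon)$.

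*Theorem 1:* If $D\ge CL$, then

$$cL^{-3}\,\Phi\le N^*\le CL^5\,\Phi .$$

The upper bound holds for every $D\ge1$.

*Remark 1:* The conditional laws used in the lower bound belong to tree models with at most $k$ nodes. They satisfy $d_H\ge\varepsilon$ and have ratios bounded by $e^3$. By Lemma 1, Theorem 1 therefore also holds for tree models with ratios bounded by $e^3$ when the separation is $d\ge\varepsilon$.

*Remark 2:* If $p$ is bounded and $\sigma\varepsilon\ge CD^5L^{15}$, the proofs lose no logarithm, and $N^*$ is of the exact order $(kD)^{2/3}/\varepsilon^{4/3}$.

## III. Classifiers for Labeled Texts

An *$(M,n)$-classifier* is a possibly randomized rule with values in $\{0,1\}$. It receives $M$ training windows from $P$, $M$ from $Q$, and $n$ test windows. Whenever $h_k(P,Q)\ge\varepsilon$, it must return $1$ with probability at least $3/4$ if the test windows come from $P$, and with probability at most $1/4$ if they come from $Q$.

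### A. Searching for the Tree

*Proposition 1:* There is a $(CkL/\varepsilon,\ CL/\varepsilon)$-classifier.

*Proof of Proposition 1:* Let $\mathcal E$ be the family of events determined by $(s_{\mathcal S}(X),Y)$ for some $|\mathcal S|\le k$. A tree is described by $a$ bits per node, and an event by $a$ more, so $|\mathcal E|\le2^{2ak}$. Let

$$\gamma=\max_{E\in\mathcal E}\big|\sqrt{P(E)}-\sqrt{Q(E)}\big|.$$

We first show that $\gamma^2\ge c\varepsilon/L$, by a known thresholding argument (see [13]). Take a tree which achieves $h_k$. By symmetry, assume that the cells $z$ with $P(z)>Q(z)$ contribute at least $\varepsilon/2$. Put $b(z)=1-\sqrt{Q(z)/P(z)}$ on these cells, and $E_t=\{b\ge t\}$. Then $t\sqrt{P(E_t)}\le\gamma$, so

$$\frac\varepsilon2\le\int_0^1 2tP(E_t)\,dt\le\gamma^2\Big(1+\log\frac1{\gamma^2}\Big).$$

This proves the claim.

Chernoff's bound, with the Kullback–Leibler divergence bounded below by $H^2$, shows that the square root of a frequency over $M$ windows errs by more than $t$ with probability at most $2e^{-Mt^2}$. With probability $0.9$, all the training root frequencies are therefore accurate within $\gamma/10$.

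Select the event on which they differ most. This difference is at least $0.8\gamma$. With probability $0.9$, the test root frequency of that event is within $0.2\gamma$ of the correct training value. It suffices to choose the nearer value. □

### B. Sorting the Suffixes

The second classifier fits no model. Read each window backwards, starting with $Y$, and append an independent uniform number to break ties. Order the windows lexicographically. A *cylinder* is the set of windows whose backward reading starts with a given nonempty string. It is an interval for this order. Each cell of $(s_{\mathcal S}(X),Y)$ is a union of at most $a$ cylinders, so the partition into these cells has a refinement into at most $k'=a^2k$ cylinders.

Given a law $R$ and $M\ge1$, draw *pivots* from a Poisson process of intensity $MR$. They cut the ordered space into intervals, which we call *slots*. Let $l(z,z')$ be the length of the longest common suffix of two windows, and define

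$$\kappa(z,z')=\mathbf 1(z\text{ and }z'\text{ lie in the same slot})\Big(1+\frac{l(z,z')}{D+1}\Big)\le2.$$

Splitting the domain with a preliminary sample is an idea of [6]. Neighbors in the sorted sample are used in [7], and dyadic scales in [8]. Sorted suffixes are used to compare strings in [14].

For a signed measure $\Delta$, let

$$W=\iint\kappa\,d\Delta\,d\Delta=\sum_I\Delta(I)^2+\frac1{D+1}\sum_I\sum_U\Delta(I\cap U)^2, \tag{2}$$

where $I$ ranges over slots and $U$ over cylinders.

*Lemma 2:* Suppose that $|d\Delta/dR|\le K$ with $K\ge1$, and that $\sum_U\Delta(U)^2/R(U)\ge\varepsilon/4$ for some family of at most $k'$ disjoint cylinders. If $M\le k/\varepsilon$, then

$$\mathbf EW\ge\frac c{K^4}\Big(\frac{\varepsilon^3M}{k^2}+\frac{\varepsilon^2}{kD}\Big),\qquad \operatorname{Var}W\le\frac{64K^4}{M^3}.$$

*Proof of Lemma 2:* The distribution function of $R$ identifies the space with $[0,1]$, and $R$ with Lebesgue measure $|\cdot|$. Let $g$ be the density of $\Delta$, extended by zero to $\mathbb R$.

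Put $e_U=\Delta(U)^2/|U|$ and $t=\varepsilon/(16k'K^2)$, so that $M\le1/t$. Keep only the cylinders of the family with $e_U\ge\varepsilon/(8k')$. Their sum $e=\sum e_U$ is at least $\varepsilon/8$. Since $e_U\le K|\Delta(U)|\le K^2|U|$, they satisfy $|\Delta(U)|\ge2Kt$ and $|U|\ge2t$.

A cylinder meets $1+M|U|$ slots on average. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbf E\sum_I\Delta(I\cap U)^2\ge\frac{\Delta(U)^2}{1+M|U|}\ge\frac{e_Ut}2 .$$

The second term of (2) thus has mean at least $et/(2D+2)$.

Two points $x,x'$ lie in the same slot with probability $\exp(-M|x-x'|)$. The first term of (2) therefore has mean $\int gu$, where $u(x)=\int\exp(-M|x-x'|)g(x')\,dx'$ solves $M^2u-u''=2Mg$. Consider the inner product $\langle\varphi,\psi\rangle=\int(\varphi'\psi'+M^2\varphi\psi)$. We have $2M\int g\varphi=\langle u,\varphi\rangle$, and the Cauchy–Schwarz inequality gives

$$\int gu\ge\frac{2M\big(\int g\varphi\big)^2}{\langle\varphi,\varphi\rangle}.$$

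On each kept cylinder, let $\varphi$ be the trapezoid of height $\Delta(U)/|U|$ with two ramps of width $t$. Let $\varphi=0$ elsewhere. Then

$$\int_Ug\varphi\ge\frac{|\Delta(U)|}{|U|}\big(|\Delta(U)|-Kt\big)\ge\frac{e_U}2,\qquad\int_U\varphi^2\le e_U,\qquad\int_U\varphi'^2=\frac{2e_U}{|U|t}\le\frac{e_U}{t^2}.$$

Hence $\int gu\ge Met^2/4$, which proves the bound on the mean.

For the variance we use the Poincaré inequality [15, Th. 18.7]. It states that $\operatorname{Var}W\le M\int_0^1\mathbf E(W_x-W)^2dx$, where $W_x$ is computed with an extra pivot at $x$. This pivot cuts a slot into two parts $I_-$ and $I_+$, and $|W_x-W|\le4K^2|I_-||I_+|$. The two lengths are independent, with second moments at most $2/M^2$. □

*Proposition 2:* If $n\ge C\min(\Phi_2,\Phi_3)$ and $qn\le k/\varepsilon$, there is a $(Cqn,n)$-classifier.

*Proof of Proposition 2:* Take $M=qn$, $R=(P+Q)/2$, and $\Delta=P-Q$. Lemma 2 applies with $K=2$, because $\Delta^2/R\ge(\sqrt P-\sqrt Q)^2$.

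From the training windows, draw the pivots and two independent Poisson processes $\Xi,\Xi'$ of intensities $MP$ and $MQ$. With probability $0.99$, this uses at most $CM$ windows. Set

$$F(z)=\sum_{z'\in\Xi}\kappa(z,z')-\sum_{z'\in\Xi'}\kappa(z,z'),\qquad\Gamma=\int F\,d\Delta .$$

Given the pivots, $\Gamma$ has mean $MW$ and variance at most $32M\sum_I|I|^3$. For $z\in I$, the conditional mean of $F(z)^2$ is at most $8M|I|+16M^2|I|^2$.

The length of the slot containing a given point is dominated by a sum of two independent exponential variables of mean $1/M$. Thus $\mathbf E\sum_I|I|^{j+1}\le(j+1)!/M^j$. Together with Lemma 2, this gives

$$\operatorname{Var}\Gamma\le\frac Cn,\qquad\mathbf E\int F^2dR\le C,\qquad\sqrt n\,\mathbf E\Gamma\ge c\Big(\frac n{\Phi_2}\Big)^{5/2}+c\Big(\frac n{\Phi_3}\Big)^{3/2}. \tag{3}$$

With probability $0.95$, we therefore have $\int F^2dR\le C$, while $\sqrt n\,\Gamma$ exceeds any prescribed constant.

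Now average $F$ over $n$ fresh windows from $P$, over $n$ fresh windows from $Q$, and over the test windows. By Chebyshev's inequality, with probability $0.95$ the three averages are within $\Gamma/5$ of their means. Choose the training average nearer to the test average. □

If the two conditions of Proposition 2 are incompatible, then $\Phi_1\le C\Phi$, and we use Proposition 1. In all cases,

$$\text{there is a }(qn,n)\text{-classifier with }n\le CL\Phi. \tag{4}$$

## IV. Clustering Without Labels

We now train the classifier on all possible groups of texts. Some of the resulting rules overfit, but each of them can only overfit a few texts.

*Proposition 3:* If a $(qn,n)$-classifier exists, then $Cn\log^4p$ windows per text suffice to find the classes with probability $0.95$.

Together with (4), this proves the upper bound of Theorem 1.

*Proof of Proposition 3:* Let $T=\lceil2\log_2p\rceil+1$, $\eta=1/(16T+40)$, and $B=\lceil C\log^3p\rceil$. Divide each text into $T+2$ parts, each made of $B$ batches of $n$ windows.

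*Training.* A *candidate* $f$ is an ordered pair of disjoint sets of $q$ texts. For each $b\le B$, train the classifier on the $b$th batches of the first parts of these texts. Let $m_f(i)$ be the average over $b$ of the probability that it returns $1$ on a fresh batch of text $i$, given the training data. This number depends only on the class of $i$.

For each ordered pair of distinct classes, fix a *reference candidate* whose two sets lie in these classes. By Hoeffding's inequality, with probability $0.99$ every reference candidate satisfies $m_f(i)-m_f(j)\ge1/4$ on its pair of classes.

*Validation.* Any fresh part of text $i$ estimates $m_f(i)$ within $\eta$, except with probability $2e^{-2B\eta^2}\le p^{-50}$. These failures are independent across texts. Let $v_f(i)$ be the estimate from the second part, and call $i$ an *outlier* for $f$ if it errs by more than $\eta$. The probability that some candidate has at least $q/20$ outliers is at most

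$$p^{2q}\,(p\cdot p^{-50})^{\lceil q/20\rceil}\le2^{-9}.$$

Except with probability $p^{-47}$, the reference candidates have no outlier.

*Rounds.* We maintain a list of candidates, initially empty, with estimates $\hat m_f$. A pair $(i,j)$ is *open* in round $t\le T+1$ if

$$|\hat m_f(i)-\hat m_f(j)|\le\big(4(T+1-t)+2\big)\eta$$

for all candidates listed before that round. In round $t\le T$, we repeatedly look for a candidate $f$ and two sets $U,V$ of $q$ texts such that:

- all the pairs in $U\times V$ are open;
- at least half of them have not yet been covered in this round;
- $v_f(i)-v_f(j)\ge1/4-2\eta$ on $U\times V$.

We then list $f$ and declare $U\times V$ *covered*. When no choice remains, the new candidates receive their estimates $\hat m_f$ from a fresh part. At most $Tp^2$ candidates are listed, so all these estimates are accurate within $\eta$, except with probability $Tp^{-47}$.

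*Analysis.* Let $O_t$ be the set of open pairs whose texts lie in different classes. Call a covered pair *spoiled* if one of its texts is an outlier for the candidate of a rectangle which covers it. A rectangle spoils at most $q^2/10$ pairs and covers at least $q^2/2$ new ones. So at most one fifth of the covered pairs are spoiled.

Any other covered pair satisfies $m_f(i)-m_f(j)\ge1/4-4\eta$. It belongs to $O_t$, and no pair from the same two classes is ever open again. In particular, at most $|O_t|/4$ pairs are spoiled in round $t$.

Consider a product of two classes which meets $O_{t+1}$. The estimated differences vary by at most $4\eta$ on it, so all its pairs were open in round $t$. At the end of that round, each of its $q\times q$ rectangles is at least half covered, since otherwise the reference candidate could still be chosen. By averaging, half of the product is covered, and these covered pairs must all be spoiled. Hence $|O_{t+1}|\le|O_t|/2$.

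It follows that $O_{T+1}$ is empty. Pairs within a class are always open, so the open pairs of round $T+1$ give the partition. □

## V. Lower Bound

We use two letters of $\mathcal A$, viewed as bits in $X$ and as $\pm1$ in $Y$. We shall build two laws $P_+$ and $P_-$ whose conditional probabilities lie in $[1/4,3/4]$, and compare two assignments of the texts.

If $p\le3q$, let $p_0=p$. Otherwise let $p_0=2q+1$, and give the remaining texts a fixed law with $\Pr(Y=1|X)=0.9$. This law is separated from $P_\pm$ by at least $(1/2-\sqrt{0.1})^2>1/32$, already at the root.

In the first assignment, $q$ of the $p_0$ texts follow $P_-$ and the others follow $P_+$; if $(p,q)=(2,1)$, both follow $P_+$. In the second, one text is moved from $P_+$ to $P_-$. The two partitions differ, and all their classes contain at least $q$ texts.

The choice $\Pr(Y=1|X)=1/2\pm\sqrt\varepsilon$, with a fixed law for $X$, and Pinsker's inequality already give

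$$N^*\ge c/\varepsilon. \tag{5}$$

### A. Hidden Blocks

As in [5]–[8], we hide informative blocks among uninformative ones. Let $\mu$ and $\mu'$ be random probability measures on bit strings, and let $f$ be a random function with values in $[-1,1]$. For $I\subset\{1,\dots,r\}$, define the measures

$$\nu_{r,I}=\mathbf E\Big[\prod_{i\in I}f(x_i)\,\mu(dx_1)\cdots\mu(dx_r)\Big],\qquad m_r=\mathbf E\big[\mu'^{\otimes r}\big].$$

We require that

$$|\nu_{r,I}|\le\delta\,5^r\,m_r\qquad\text{for all }r\text{ and all }I\ne\emptyset. \tag{6}$$

Let $G$ be the power of two in $[3qN,6qN)$. Draw $G$ independent blocks $(\mu_g,f_g)$. With probability $\rho\le1/2$, a block is *active* and distributed as $(\mu,f)$. Otherwise it is *idle* and distributed as $(\mu',0)$. Set

$$P_\pm(g,dx,y)=\frac1G\,\mu_g(dx)\,\frac{1\pm yf_g(x)/2}2. \tag{7}$$

*Lemma 3:* Suppose that (6) holds, $N\ge C\log p$, and $\rho\delta\sqrt N\le c$. Then no procedure using at most $N/2$ observations per text is correct with probability $0.85$ under both assignments. Probabilities include the choice of the blocks.

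*Proof of Lemma 3:* Give each text a Poisson number of observations with mean $N$. With probability $0.99$, all these numbers exceed $N/2$. It suffices to show that the two laws of the data are within $1/2$ in total variation.

The blocks now produce independent data. A block receives a Poisson number $r$ of observations, with mean $p_0N/G\le1$, and each belongs to a uniformly chosen text. Given these texts, with signs $\omega_1,\dots,\omega_r$, the observations have law

$$2^{-r}\Big[(1-\rho)m_r+\rho\sum_I\prod_{i\in I}\frac{\omega_iy_i}2\,\nu_{r,I}\Big]\ \ge\ 2^{-r}\,\frac{m_r}2 .$$

By (6), changing signs changes this measure by at most $2^{-r}\cdot2\rho\delta\,8^rm_r$. The resulting $\chi^2$ divergence is at most $8\rho^2\delta^264^r$.

Nothing changes unless the moved text owns an observation, which has probability at most $r/p_0$. The total Kullback–Leibler divergence is therefore at most

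$$\frac G{p_0}\,8\rho^2\delta^2\,\mathbf E[r\,64^r]\le C\rho^2\delta^2N .$$

Pinsker's inequality concludes the proof. □

### B. A Random Tree Which Hides Its Depth

Two windows with the same context have correlated last letters. We cancel this correlation by giving opposite biases to sibling contexts. An observer can still exploit it if he knows the depth at which the siblings separate, so this depth must be random. The random stretching in [8] serves the same purpose. Here, however, long branches are expensive and must be shared by many contexts. A third window may then reveal the shared part. We therefore put at each height a random length proportional, up to a slowly varying factor, to the probability of such a revelation.

Fix integers $J\ge0$ and $1\le\ell\le2^J$. For $0\le j\le J$, set

$$n_j=J+1-j,\qquad\ell_j=\lceil\ell\,n_j^4\,2^{j-J}\rceil .$$

Take the complete binary tree of height $J$, whose leaves have height $0$. Independently for each vertex $u$ of height $j$, draw a *stem* $w_u$. Its length is uniform on $\{0,\dots,\ell_j-1\}$, and its bits are fair.

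The *address* of a leaf $v$ is obtained by walking from the root to $v$, writing each stem and each branching bit, and ending with $w_v$. Let $\mu_v$ be the law of this address followed by infinitely many fair bits. Let $\psi_v=\pm1$ encode the first bit after the address.

*Active block.* Let $\mu=2^{-J}\sum_v\mu_v$. On the support of $\mu_v$, let $f=\xi_v\psi_v$, where the $\xi_v$ are independent fair signs.

*Idle block.* Draw the stems, a uniform leaf $v$, and a height $j$ with probability proportional to $n_j^{-2}$. Let $u$ be the ancestor of $v$ at height $j$. Let $v'$ be a uniform leaf below the parent of $u$, or below the root if $j=J$. With probability $1/3$ each, keep $w_u$, erase it, or replace it by $\ell_j$ fair bits. In the resulting tree, let $\mu'=(\mu+\mu_v+\mu_{v'})/3$.

In an active block, consider the addresses extended by one bit. Their lengths are at most $\sum_j\ell_j\le300\ell+J+1$. The number of their nonempty prefixes is at most

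$$\sum_j2^{J-j}(\ell_j+1)\le\ell(J+1)^5+2^{J+2}. \tag{8}$$

*Lemma 4:* These blocks satisfy (6) with $\delta=C2^{-J}/\ell$.

*Proof of Lemma 4:* In the idle block, fix $j$ and the treatment of $w_u$. Prescribe for each $x_i$ whether it is drawn from $\mu$, $\mu_v$, or $\mu_{v'}$, and average over everything else. We call the result an *elementary law of height $j$*. Expanding $\mu'^{\otimes r}$ shows that

$$\text{each elementary law of height }j\text{ is at most }2\cdot3^{r+1}n_j^2\,m_r. \tag{9}$$

Expand $\nu_{r,I}$ according to the leaves $v_1,\dots,v_r$ which produce the observations. Each tuple has weight $2^{-Jr}$. After averaging over $\xi$, only the tuples in which every leaf occurs an even number of times within $I$ remain. In particular, $\nu_{r,I}=0$ if $|I|$ is odd.

If $|I|\ge4$, such a tuple contains two disjoint pairs of indices with equal leaves. Bound $|\psi|$ by $1$ and sum over the choices of these pairs. Then $|\nu_{r,I}|$ is at most a combination of elementary laws of height $J$, with total weight at most $r^42^{-2J}$.

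There remains the case $|I|=2$, say $I=\{1,2\}$ and $v_1=v_2=v$. The tuples in which a third leaf equals $v$ are bounded in the same way, with total weight at most $r2^{-2J}$.

For the other tuples, let $u$ be the highest ancestor of $v$, possibly $v$ itself, which has none of $v_3,\dots,v_r$ below it. Let $j$ be its height. Fix $u$, the leaves $v_3,\dots,v_r$, and the stems outside the subtree of $u$. The observations $x_3,\dots,x_r$ do not depend on that subtree. We average over its stems and over the position of $v$ in it.

After a fixed prefix, $x_1$ and $x_2$ then share $|w_u|+n'$ fair bits, where $n'$ is independent of $|w_u|$. Let $\Theta_n$ be the law of two strings which share $n$ fair bits and then continue independently. Let $\psi$ encode bit $n+1$. Since $1+\psi(x_1)\psi(x_2)$ is twice the indicator that this bit agrees,

$$\psi(x_1)\psi(x_2)\,\Theta_n=\Theta_{n+1}-\Theta_n .$$

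The average over $|w_u|$ therefore telescopes to

$$\frac1{\ell_j}\big(\Theta_{\ell_j+n'}-\Theta_{n'}\big). \tag{10}$$

The two terms correspond exactly to the two modified stems of the idle block. We bound (10) by the sum of their absolute values.

If $r\ge3$, some $v_i$ with $i\ge3$ lies below the parent of $u$, and it can play the role of $v'$. For a given $i$, the conditions on $v_2$ and $v_i$ have weight $2^{-J}2^{j+1-J}$. We drop all other conditions on the tuple. If $r=2$, then $j=J$ and the weight is $2^{-J}$. In both cases, height $j$ contributes at most a combination of elementary laws of height $j$ with total weight

$$r\,2^{-J}\,2^{j+1-J}\,\frac2{\ell_j}\le\frac{4r\,2^{-J}}{\ell\,n_j^4}.$$

By (9), the bound $\sum_jn_j^{-2}\le2$, and $\ell\le2^J$, we obtain $|\nu_{r,I}|\le Cr^43^r2^{-J}\ell^{-1}m_r$. □

### C. Choice of the Parameters

*Proof of the Lower Bound in Theorem 1:* Let

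$$N=c_1\min\{\Phi_1/L,\ \Phi_2/L^2,\ \Phi_3\},$$

with $c_1$ small. We show that $N^*\ge cN/\log p$. By (5), we may assume that $N\ge C(1/\varepsilon+\log p)$. Then $\sigma=k/q>1$.

Take $\rho=8\varepsilon$. Let $2^J$ be the largest power of two not exceeding $\sigma/(C_1\varepsilon N)$, where $C_1$ is a large constant fixed before $c_1$. Let

$$\ell=\min\big\{\lceil2^J/(J+1)^5\rceil,\ \lfloor D/600\rfloor\big\}.$$

For $c_1$ small, we have $2^J\ge L$, and both $J$ and $\log_2G$ are at most $2L$.

Turn (7) into a law on windows as follows. Starting from the most recent letter of $X$, write the $\log_2G$ bits of $g$, then $x$, and truncate at length $D$. Truncation can only lose information.

With probability $0.99$, the number of active blocks lies between $\rho G/2$ and $2\rho G$. Consider the tree generated by their indices followed by their extended addresses. Its depth is at most $\log_2G+300\ell+J+1\le D$. By (8), its size is at most $1+C\rho G2^J\le k$, for $C_1$ large.

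Both conditional laws belong to this tree model, since $Y$ is fair outside the active blocks. The laws $P_\pm$ have the same marginal for $X$, and

$$h_k(P_+,P_-)=d_H(P_+,P_-)\ge(2-\sqrt3)\rho/2\ge\varepsilon .$$

Both assignments are thus admissible with probability $0.99$. Finally, Lemma 4 gives

$$\rho\delta\sqrt N\le C\varepsilon\sqrt N\max\Big\{\frac{L^5}{2^{2J}},\frac1{2^JD}\Big\}\le C\max\Big\{\Big(\frac{L^2N}{\Phi_2}\Big)^{5/2},\Big(\frac N{\Phi_3}\Big)^{3/2}\Big\}.$$

This is as small as we wish when $c_1$ is small. Since $0.9\times0.99>0.85$, Lemma 3 shows that $N^*>N/2$. □

## VI. Implementation by a Spectral Method

The procedure of Section IV takes time exponential in $q$. When the classes are few and balanced, this search can be avoided in the last two regimes of (1). In this section, constants may also depend on a fixed integer $K$.

*Theorem 2:* If $p\le Kq$ and $\sigma\varepsilon\ge CL^{10}$, the classes can be found with probability $0.9$ from $N\le CL^3\Phi$ windows per text, in time polynomial in $p$, $N$, and $D$.

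*Proof of Theorem 2:* Let $n=C_2L^2\Phi$, with $C_2$ large. The assumption ensures that $\Phi=\min(\Phi_2,\Phi_3)$ and $pn\le k/\varepsilon$.

Consider a group of $p'\ge2$ texts which is a union of classes. Let $R$ be its average law, so that $P_i\le KR$, and let $M=p'n$. We split the group as follows.

1. Draw pivots of intensity $MR$.
2. Draw independent Poisson processes $\Xi_i,\Xi_i'$ of intensity $nP_i$, and form the matrix $A_{ij}=\sum_{z\in\Xi_i}\sum_{z'\in\Xi'_j}\kappa(z,z')$. Write $\bar A$ for its mean given the pivots.
3. Let $\Pi$ be the projection onto vectors with zero sum. Find a unit vector $v=\Pi v$ with $\|\Pi Av\|\ge\|\Pi A\Pi\|/2$.
4. Estimate each $(\bar Av)_i$ by the median of $CL$ fresh copies of $(Av)_i$. Sort the estimates, and cut at every gap larger than $2\eta$, where $\eta=C\sqrt{L^3n/p'}$.

Each event used below has probability at least $1-10^{-3}K^{-2}$ for suitable constants.

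*The step preserves classes.* There are at most $CM$ slots, each of mass at most $CL/M$. Given the pivots, $A$ is a sum of independent matrices $A^I$, one per slot, with $0\le A^I_{ij}\le2\alpha_i\beta_j$. Here $\alpha_i$ and $\beta_i$ are independent Poisson counts with mean $\lambda_i=nP_i(I)\le CL/p'$. Hence

$$\mathbf E(A^Iv)_i^2\le4\lambda_i(1+\lambda_i)\Big(1+\sum_j\lambda_j\Big)\max_j\lambda_j\le CL^3\lambda_i/p'.$$

Summing over slots gives $\operatorname{Var}(Av)_i\le CL^3n/p'$. All the medians are therefore accurate within $\eta$. Since $\bar Av$ is constant on classes, no class is cut.

*The noise is small.* For independent centered $p'\times p'$ matrices $S_I$, it is shown in [16] that

$$\mathbf E\Big\|\sum S_I\Big\|^2\le C\log(2p')\,V+C\log^2(2p')\,\mathbf E\max_I\|S_I\|^2,$$

where $V=\max\{\|\sum\mathbf ES_IS_I^\top\|,\|\sum\mathbf ES_I^\top S_I\|\}$. We take $S_I=A^I-\mathbf EA^I$.

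The matrix $\mathbf EA^IA^{I\top}$ is nonnegative, and its $i$th row sums to at most $CL^3\lambda_i$. The same holds for $\mathbf EA^{I\top}A^I$, so $V\le CL^3n$. Moreover, $\|A^I\|\le2(\sum\alpha_i)(\sum\beta_j)$, and Poisson tails give $\mathbf E\max_I\|S_I\|^2\le CL^4$. By Markov's inequality, $\|A-\bar A\|\le CL^3\sqrt n$.

*The step makes progress.* Suppose that the group contains two classes, separated by a tree $\mathcal S$. By the triangle inequality, one of their laws $P$ satisfies $H^2(P_{\mathcal S},R_{\mathcal S})\ge\varepsilon/4$. Lemma 2 then applies to $\Delta=P-R$. As in (3), we get $\sqrt n\,MW\ge cC_2^{3/2}L^3$.

The entries of $\Pi\bar A\Pi$ indexed by this class all equal $n^2W$, so $\|\Pi\bar A\Pi\|\ge nMW/K$. For $C_2$ large,

$$\|\Pi\bar Av\|\ge\tfrac12\|\Pi\bar A\Pi\|-2\|A-\bar A\|>4K\eta\sqrt{p'} .$$

The vector $\bar Av$ takes at most $K$ values. Two consecutive values therefore differ by more than $4\eta$, and the group is split.

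Applying the step to all current groups $K-1$ times, with fresh windows, gives the partition. □

## VII. Application to Texts Emitted by Tree Sources

So far, the law of $X$ was arbitrary. In a text emitted by a tree source, the tree also generates the contexts, so any camouflage must be paid for in nodes. We now determine the rate in this setting.

A *$(k,\tau)$-source* is a stationary process on $\mathcal A$ with two properties:

- Its conditional law given the past belongs to a tree model with at most $k$ nodes and depth at most $\tau$.
- Given the letters up to time $0$, the law of the letters after time $t$ is almost surely within $2^{-\lfloor t/\tau\rfloor}$ of its stationary law in total variation.

Consider $p$ independent texts, each made of $n$ consecutive letters of such a source. Each source which occurs produces at least $q$ texts, and distinct sources satisfy $d_H\ge\varepsilon$. Let $n^*$ be the smallest $n$ which allows the partition to be found with probability $0.9$. Set

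$$\Psi=\min\{\sigma/\varepsilon,\ \sigma^{2/3}/\varepsilon^{4/3}\}.$$

*Theorem 3:* We have $n^*\le C\tau^2L^6\Psi$. If $a\ge3$, $\tau\ge CL$, and $\varepsilon\le c/L$, then $n^*\ge cL^{-2}\Psi$.

*Remark 3:* No lower bound on stationary or transition probabilities is assumed. For two texts, $\varepsilon\le1/k$, and polylogarithmic $\tau$, about $k/\varepsilon$ letters are necessary. If the trees were known, the test of [6], applied to well-spaced windows, would need only about $k^{3/4}/\varepsilon$.

*Proof of Theorem 3:* For the upper bound, take $D=\tau$. Lemma 1 gives $h_{2k}\ge\varepsilon/4$. By (4) and Proposition 3, $N\le CL^5\tau^{2/3}\Psi$ independent windows give success probability $0.95$. Extract $N$ windows from each text, separated by gaps of $\tau\lceil\log_2(100pN)\rceil$ letters. Their joint law is within $0.01$ of the independent one. The bound follows because $\log(pN)\le CL\tau^{1/3}$.

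For the lower bound, let $N=c_2\Psi/L^2$ with $c_2$ small. The argument for (5) applies to memoryless sources, so we may assume that $N\ge C/\varepsilon$. Then $N\ge C\log p$ and $\sigma=k/q>1$.

*Blocks.* Let $x=(v,b)\in\{0,1\}^J\times\{0,1\}$. In an active block, $v$ is uniform, $b$ is independently equal to $1$ with probability $\lambda$, and $f=\xi_vb$ with independent fair signs $\xi_v$. An idle block has a hidden uniform string $v^*$. There, $v$ equals $v^*$ with probability $1/2$ and is uniform otherwise, and $b$ is fair.

The measure $\nu_{r,I}$ vanishes unless two observations equal the same point $(v,1)$. At such a configuration, it is at most $2^{-2J}\lambda^2$ times the $\mu$-probability of the other observations. On the other hand, $v^*=v$ with probability $2^{-J}$, $\mu'(v^*,1)\ge1/4$, and $\mu'\ge\mu/4$. Hence (6) holds with $\delta=2^{-J}\lambda^2$.

*Sources.* View (7) as a law on binary words $(g,v,b,y)$ of length $w=\log_2G+J+2$. Our parameters will satisfy $w\le w_0=\lceil CL\rceil$. Use a third letter $\#$ as a space.

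At each step, the source emits $\#$ with probability $\beta=1/w_0$. Otherwise, let $u$ be the string of bits since the last $\#$. If $|u|<w$, the source emits the next bit according to $P_\pm$ conditioned on the prefix $u$. If $|u|\ge w$, it emits a fair bit. The texts outside the two assignments use a memoryless source which emits $\#$ with probability $0.9$.

Two copies with the same spaces can be made to agree after the first space. The mixing condition thus holds for $\tau\ge w_0$. The positions of the spaces do not depend on the parameters, and a text of $n$ letters meets at most $n$ words. It can therefore be simulated from $n$ independent observations of (7).

Call a prefix $u$ *special* if the next bit is not fair. The suffixes of the strings $\#u$, with $u$ special, form a tree model for both sources. Indeed, all the nodes which do not start with $\#$ can share the same default law. An active block has at most $2^{J+1}$ special prefixes, and an idle block has at most $J$.

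Suppose that the number of active blocks lies between $\rho G/2$ and $2\rho G$. Then the size of the tree is at most

$$1+w_0G\,(4\rho2^J+J). \tag{11}$$

The two sources differ only when $|u|=w-1$, and

$$d_H=\beta(1-\beta)^wH^2(P_+,P_-)\ge\frac{\rho\lambda}{32w_0}.$$

*Parameters.* Let $\zeta=\sigma/(C_3LN)$, with $C_3$ large and fixed before $c_2$. If $\zeta\le1/2$, take $J=0$ and $\rho=\zeta$. The idle blocks then cost no node at all. Otherwise, choose $J\ge1$ and $\rho\in(1/4,1/2]$ with $\rho2^J=\zeta$.

In both cases $J\le4\zeta$, so (11) is at most $1+48w_0qN\zeta\le k$. Also $G\le k/\varepsilon$ and $2^J\le4k$, so $w\le w_0$.

Take $\lambda=32w_0\varepsilon/\rho$. This is at most $1$, because $\varepsilon\le c/L$ and $N\le c_2\sigma/(\varepsilon L^2)$. Since $\rho G\ge\varepsilon N$ is large, the number of active blocks lies in the required range with probability $0.99$. The two processes are then $(k,\tau)$-sources with $d_H\ge\varepsilon$. Finally,

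$$\rho\delta\sqrt N=\frac{(32w_0\varepsilon)^2\sqrt N}{\zeta}\le\frac{CL^3\varepsilon^2N^{3/2}}\sigma\le Cc_2^{3/2}.$$

Lemma 3 gives $n^*>N/2$. □

## VIII. Conclusion

We determined the amount of text needed for clustering with unknown context trees, both for independent windows and for rapidly mixing tree sources. Up to logarithms, the size of the tree and the size of the classes enter only through $\sigma=\max(1,k/q)$. Searching for the tree is optimal when $\sigma\varepsilon\le1$. Beyond this point, comparing sorted suffixes is optimal and needs polynomially fewer observations.

The exact logarithmic factors and the sharp dependence on the mixing time remain open. We also do not know whether the rate $\sigma/\varepsilon$ can be reached in polynomial time when the classes are large.

## References

[1] J.-P. Vert, "Adaptive context trees and text clustering," *IEEE Trans. Inform. Theory*, vol. 47, no. 5, 2001.

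[2] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[3] J. R. Busch, P. A. Ferrari, A. G. Flesia, R. Fraiman, S. P. Grynberg, and F. Leonardi, "Testing statistical hypothesis on random trees and applications to the protein classification problem," *Ann. Appl. Statist.*, vol. 3, 2009.

[4] J. Lee, Y. Jedra, A. Proutière, and S.-Y. Yun, "Near-optimal clustering in mixture of Markov chains," in *Proc. AISTATS*, 2026, arXiv:2506.01324.

[5] S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant, "Optimal algorithms for testing closeness of discrete distributions," in *Proc. SODA*, 2014.

[6] I. Diakonikolas and D. M. Kane, "A new approach for testing properties of discrete distributions," in *Proc. FOCS*, 2016, arXiv:1601.05557.

[7] I. Diakonikolas, D. M. Kane, and V. Nikishkin, "Optimal algorithms and lower bounds for testing closeness of structured distributions," in *Proc. FOCS*, 2015, arXiv:1508.05538.

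[8] I. Diakonikolas, D. M. Kane, and V. Nikishkin, "Near-optimal closeness testing of discrete histogram distributions," in *Proc. ICALP*, 2017, arXiv:1703.01913.

[9] J. Ziv, "On classification with empirically observed statistics and universal data compression," *IEEE Trans. Inform. Theory*, vol. 34, 1988.

[10] P. R. Gerber and Y. Polyanskiy, "Likelihood-free hypothesis testing," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[11] G. Kumar, Y. Pote, and J. Scarlett, "A distribution testing approach to clustering distributions," arXiv:2512.08376, 2025.

[12] G. Kumar, Y. Pote, and J. Scarlett, "Asymmetric likelihood-free hypothesis testing," arXiv:2610.29798, 2026.

[13] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[14] S. Mantaci, A. Restivo, G. Rosone, and M. Sciortino, "A new combinatorial approach to sequence comparison," *Theory Comput. Syst.*, vol. 42, 2008.

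[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge, U.K.: Cambridge Univ. Press, 2017.

[16] J. A. Tropp, "The expected norm of a sum of independent random matrices: An elementary approach," in *High Dimensional Probability VII*. Cham, Switzerland: Birkhäuser, 2016.

*Correction:* In Section I, the number [7] printed after the names Kumar, Pote, and Scarlett should read [11].
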